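\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{la}{Lemma}[section]
\newtheorem{pro}[la]{Proposition}
\newtheorem{thm}[la]{Theorem}
\newtheorem{cor}[la]{Corollary}
\newtheorem{den}{Definition}
\newtheorem{example}{Example}
\def\real{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\X{\mathcal{X}}
\def\Sp{\mathcal{S}}
\def\ba{\mathbf{a}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\proof{\noindent{\bf Proof.\quad}}
\def\qed{\hspace*{\fill}\vrule height6pt width4pt depth0pt\medskip}

\title{A Sumset Formula for Multi-Group Testing\\ with Real-Valued Status}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}
In multi-group testing, $n$ items have statuses in a known finite set $D\subset\real$, at most $d$ statuses are nonzero, and a measurement adds up fewer than $q$ copies of each item. This paper determines the optimal number of measurements up to a factor $1+o(1)$, uniformly in $D$, when $d\to\infty$ and $\log\log(q|D|)=o(\log d)$. The optimum is the same for randomized nonadaptive, deterministic two-stage and fully adaptive strategies. For $d=n$ or $d=o(n)$ it is an explicit function of the sizes of the $\lceil q\sqrt d\,\rceil$-fold sumsets of the subsets of $D$. The result allows reading errors below one eighth of the least gap of $D$. For fixed $D$, $d=n$, polynomially bounded $q$ and exact readings, we also give polynomial-time decoding and characterize the leading constant for deterministic nonadaptive strategies, which can be larger by any constant factor.

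\section{Introduction}

A classical theorem of Erd\H{o}s and R\'enyi \cite{ER}, Lindstr\"om \cite{L65}, and Cantor and Mills \cite{CM} says that $(2+o(1))n/\log_2n$ nonadaptive subset sums are necessary and sufficient to learn a vector in $\{0,1\}^n$. Chang, Chen, Guo and Huang \cite{CCGH} introduced {\it multi-group testing}, in which statuses are real numbers of either sign and a pool may contain an item several times. The purpose of this paper is to find the counterpart of the classical theorem in their model.

The unknown is a vector $\x\in D^n$, where $D\subset\real$ is known and finite, $0\in D$ and $|D|\ge2$. We assume that
\begin{enumerate}
\item $\x$ is {\it $d$-sparse}, meaning that at most $d$ entries are nonzero, where $1\le d\le n$;
\item a measurement is a vector $\ba\in\{0,\dots,q-1\}^n$, where $q\ge2$, and its {\it outcome} is $\langle\ba,\x\rangle$;
\item we observe a {\it reading} within $\varepsilon$ of the outcome, with adversarial error, and distinct elements of $D$ differ by more than $8\varepsilon$.
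\end{enumerate}
The model of \cite{CCGH} has $\varepsilon=0$. A deterministic nonadaptive strategy is then a $q$-ary matrix that is injective on the $d$-sparse vectors of $D^n$. Such a matrix is called {\it additive $(D,d)$-separable}. Logarithms are natural unless a base is shown.

\subsection*{Motivation and related work}

The designs of \cite{CCGH} come from disjunct matrices, which give $O(d^2\log n)$ measurements. Bshouty and Mazzawi \cite{BM} showed that $O(d\log n/\log d)$ binary measurements suffice for arbitrary real statuses. Neither bound depends on $D$, but the answer does. With $q=2$ and $d=n$, we shall see that $D=\{0,1,\dots,n\}$ requires linearly many measurements, while $D=\{0,1,2,4,\dots,2^{n-1}\}$, which has the same size, requires about $2n\log\log n/\log n$.

As far as we know, leading constants were available only for special status sets. Lindstr\"om \cite{L65,L71} treated a fixed interval of integers. The closest work to ours is on the {\it pooled data} problem, which amounts to a fixed $D$ whose nonzero elements are linearly independent over $\Q$. Its nonadaptive threshold was found by El Alaoui, Ramdas, Krzakala, Zdeborov\'a and Jordan \cite{ARKZJ} and by Scarlett and Cevher \cite{SC}. Capacity bounds for general input alphabets appear in the CDMA literature \cite{ADP}. Li and Wang \cite{LW} study adversarial reading errors for $D=\{0,1\}$. Their errors are much larger than ours, and recovery is approximate.

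\subsection*{Our contribution}

Put $k=\lceil q\sqrt d\,\rceil$. Write $kE=E+\dots+E$ for the $k$-fold sumset of $E$. Let $|S|_\varepsilon$ be the largest number of points of $S$ whose pairwise distances exceed $\varepsilon$, so that $|S|_0=|S|$. Define
\begin{equation}\label{F}
F=d\cdot\max_{E\subseteq D,\ |E|\ge2}\ \frac{\log|E|+\mathbf 1_{0\in E}\log(n/d)}{\log|kE|_\varepsilon}.
\end{equation}
Suppose that $d\to\infty$, that $\log\log(q|D|)=o(\log d)$, and that $d=n$ or $d=o(n)$. Our main result, Theorem \ref{main}, says that {\it $(1+o(1))F$ measurements are necessary and sufficient}. The lower bound applies to adaptive randomized strategies. The upper bound is attained by a randomized nonadaptive strategy, and also by a deterministic two-stage strategy whose second stage tests $d^{o(1)}$ single items. For the remaining $d$ the same holds with a less explicit threshold. The set $D$ may vary with $n$, may have $\exp(d^{o(1)})$ elements, and need have no arithmetic structure. Some bound on its size is necessary (Proposition \ref{size}).

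These strategies decode by exhaustive search. For fixed $D$, $d=n$, $q=n^{O(1)}$ and $\varepsilon=0$, we give a randomized nonadaptive strategy that comes arbitrarily close to the optimal constant and decodes in polynomial time. In the same setting we show that the constant for separable matrices is the growth exponent of a distinct-sums problem. Already for $D=\{0,1,3\}$ it exceeds the two-stage constant.

The main step is to count {\it tuples} of vectors that a random measurement is likely to confuse. Each such tuple is essentially contained in a small progression in a space of high dimension. Slicing the progression produces subsets of $D-D$ whose sumsets pay for the members of the tuple, one at a time.

Several tools are borrowed. The Fourier step follows the inverse Littlewood--Offord method of Hal\'asz \cite{H}, Tao and Vu \cite{TV}, and Nguyen and Vu \cite{NV}; see \cite{FJLS} for its counting form. The lower bound restricts the possible statuses as in \cite{SC} and uses Maurey's sampling argument \cite{P}. Second stages of individual tests are familiar from Boolean group testing \cite{DGV}.

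Section 2 introduces the notation and proves the lower bound. Section 3 proves the upper bound. Section 4 derives and evaluates the formula, and Section 5 gives the constructions for fixed $D$.

\section{The lower bound}

Let $\Sp$ be the set of $d$-sparse vectors in $D^n$. In this section and the next, the unknown vector belongs to a known nonempty family $\X\subseteq\Sp$.

\begin{den}
For a positive integer $j$, let
$$\tau_j=\tau_j(\X)=\max_{\x\in\X,\ \{0\}\subsetneq B\subseteq D-D}\ \frac{\log|\X\cap(\x+B^n)|}{\log|jB|_\varepsilon}.$$
\end{den}
Here $|jB|_\varepsilon\ge j+1$, and $\tau_j$ is nonincreasing in $j$.

We begin with two facts about progressions. Distances in $\real^m$, including those in the notation $|S|_\delta$, are taken in the maximum norm. For a list $W=(w_1,\dots,w_K)$, put
$$P_u(W)=\Big\{\sum_i c_iw_i:\ c_i\in\Z,\ |c_i|\le u\Big\}.$$

\begin{la}\label{gen}
Let $B\subset\real^m$ be finite with $0\in B$, let $\delta\ge0$, and suppose $|MB|_\delta<2^M$. Then there is a list $W$ of at most $\log_2|MB|_\delta$ elements of $B$ such that every point of $B$ is within $\delta$ of $P_1(W)$.
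\end{la}
\proof Take a maximal list $W$ from $B$ whose subset sums are pairwise more than $\delta$ apart. Its length $K$ is less than $M$, since otherwise its first $M$ terms would give $|MB|_\delta\ge2^M$. Hence $2^K\le|MB|_\delta$. If we append any $g\in B$, then two subset sums come within $\delta$, and exactly one of them uses the new term. So $g$ is within $\delta$ of $P_1(W)$.\qed

\begin{la}\label{growth}
Let $W$ be a list of $K$ real numbers, and let $v\ge u\ge\max\{K^2,2\}$ be integers. Then
$$\log|P_v(W)|\le\Big(1+\frac{2\log(5v/u)}{\log u}\Big)\log|P_u(W)|.$$
\end{la}
\proof Call $c\in\Z^K$ a relation if $\sum c_iw_i=0$. Let $V$ be the real span of the relations with $\|c\|_\infty\le\sqrt u$, and let $r=K-\dim V$. Choose $r$ coordinate vectors spanning a complement of $V$. The combinations of the corresponding $w_i$ with integer coefficients in $[0,\sqrt u]$ are distinct. Therefore $u^{r/2}\le|P_u(W)|$.

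Give $\real^K/V$ the quotient norm. Let $T$ be a maximal set of integer points of $[-v,v]^K$ whose images are pairwise more than $u/2$ apart. Comparing volumes gives $|T|\le(1+4v/u)^r$. For each integer point $c$ of the cube there is $c'\in T$ such that $c-c'$ is within $u/2$ of $V$. By rounding coefficients in a basis of short relations, every point of $V$ is within $K\sqrt u/2\le u/2$ of a relation. Thus $\sum(c_i-c_i')w_i\in P_u(W)$. It follows that $|P_v(W)|\le(5v/u)^r|P_u(W)|$.\qed

We now fix the parameters of Sections 2 and 3:
$$\lambda=\lceil\log(k|D|)\rceil,\qquad \eta=\frac{\log\lambda}{\log k},\qquad \Gamma=d\log\frac{en|D|}{d},\qquad \Delta=\frac{\Gamma}{\lambda^3}.$$
{\it Throughout these two sections we assume $k\ge\lambda^{C}$, where $C$ is a sufficiently large absolute constant.} This forces $\lambda$ to be large. All implied constants in these sections are absolute. We also put
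$$L=\lambda^3,\qquad j=\lfloor k/\lambda^{22}\rfloor,\qquad u=\lfloor j/\lambda^5\rfloor,\qquad v=\lambda^{10}k,\qquad \gamma=u^{-5}.$$
Then $u\ge\sqrt k$, $k^{-5}\le\gamma\le k^{-5/2}$ and $\eta\ge1/\lambda$. We shall use the inequality $\sum_{i\le s}\binom ni\le(en/s)^s$ for real $0<s\le n$. In particular, $|\X|\le e^\Gamma$.

In the proofs we may assume $\varepsilon=1$. Indeed, replacing $\varepsilon=0$ by a sufficiently small positive number changes neither $\tau_k$ nor the information in a reading, and we can then rescale. Write $N(S)=|S|_1$. Let $S,S'\subset\real$ be finite and let $b$ be a positive integer. Taking every $b$th point of a separated set shows that $|S|_b\ge N(S)/b$. Consequently,
\begin{equation}\label{near}
N(S')\le(2b+1)N(S)\quad\mbox{if every point of $S'$ is within $b$ of $S$.}
\end{equation}

\begin{la}\label{structure}
Let $\{0\}\subsetneq B\subseteq D-D$, and suppose that $h=\log N(jB)\le L$. Then there is a list $W$ of at most $\lambda^4$ real numbers such that every point of $B$ is within $\gamma$ of $P_1(W)$ and
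$$\log N(P_v(W))\le(1+O(\eta))h.$$
\end{la}
\proof Note that $h\ge\frac12\log k$, and that $|S|\le2N(S)/\gamma$ for finite $S\subset\gamma\Z$. Round the elements of $B$ to the nearest points of $\gamma\Z$, obtaining $B'$. By (\ref{near}), $N(jB')\le3e^h$, so $|jB'|\le6e^h/\gamma=e^{O(h)}$. Lemma \ref{gen} with $\delta=0$ and $M=j$ gives a list $W$ from $B'$, of length $K=O(h)\le\lambda^4$, with $B'\subseteq P_1(W)$. Since $2uK\le j$, a translate of $P_u(W)$ lies in $jB'$.

Append $u^{-1},\dots,u^{-5}$ to $W$ to form $W^+$. The set $P_u(W^+)$ lies in $\gamma\Z$ and within distance 2 of $P_u(W)$. The set $P_v(W^+)$ contains $P_v(W)+(\gamma\Z\cap[0,1))$. Hence
$$|P_u(W^+)|\le30e^h/\gamma=e^{O(h)},\qquad |P_v(W^+)|\ge N(P_v(W))/\gamma.$$
Lemma \ref{growth} gives $\log|P_v(W^+)|\le\log|P_u(W^+)|+O(\eta h)$. Cancel $\log(1/\gamma)$ and use $\eta h\ge1$.\qed

\begin{cor}\label{cont}
$\tau_k\le\tau_j\le(1+O(\eta))\tau_k+\Delta$.
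\end{cor}
\proof Let $\x$ and $B$ attain $\tau_j$, and put $h=\log N(jB)$. If $h>L$, then $\tau_j\le\Gamma/L=\Delta$. Otherwise $kB$ lies within distance 1 of the set $P_v(W)$ of Lemma \ref{structure}, so $\log N(kB)\le(1+O(\eta))h$.\qed

\begin{thm}\label{lower}
Assume $k\ge\lambda^C$. Suppose that an adaptive randomized strategy makes at most $t$ measurements and identifies each vector of $\X$ with probability at least $1/2$, whatever the reading errors. Then
$$t\ge(1-O(\eta))\tau_k-O(\Delta+1).$$
\end{thm}
\proof Let $\x$ and $B$ attain $\tau_j$. Put $h=\log N(jB)$ and $Y=\X\cap(\x+B^n)$, so that $|Y|=e^{\tau_jh}$. As above, we may assume $h\le L$. Let each reading be the outcome rounded down to an integer. By averaging, some deterministic strategy with exactly $t$ measurements succeeds on at least half of $Y$. We shall encode the sequence of readings of each $\y\in Y$.

Take $W=(w_1,\dots,w_K)$ from Lemma \ref{structure}. For each $g\in B$ fix $\tilde g=\sum_lc_l(g)w_l$ within $\gamma$ of $g$, where $c_l(g)\in\{0,\pm1\}$ and $c_l(0)=0$. Fix $\y\in Y$. This fixes the $t$ measurements that the strategy makes. The vector $\z=\y-\x$ has at most $2d$ nonzero entries. Let $R=\lambda^4$, and let $I$ contain each index of the support of $\z$ independently with probability $1/R$. For a measurement $\ba$, the number
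$$r(\ba)=\sum_ia_i\tilde z_i-R\sum_{i\in I}a_i\tilde z_i$$
is an integer combination of $w_1,\dots,w_K$. Each coefficient has mean zero, variance at most $2dq^2R\le2k^2R$, and absolute value at most $2dqR\le k^3$. Call $\ba$ exceptional if $r(\ba)\notin P_v(W)$. By Chebyshev's inequality this has probability at most $2Kk^2R/v^2\le2\lambda^{-12}$. By Markov's inequality we can choose $I$ so that $|I|\le6d/R$ and at most $6t\lambda^{-12}$ of the $t$ measurements are exceptional.

Record $I$, the entries of $\y$ on $I$, and the times of the exceptional measurements. There are at most $e^{O(\Delta)}2^t$ such records. The earlier readings determine the next measurement $\ba$, and the record then determines
$$b=\langle\ba,\x\rangle+R\sum_{i\in I}a_i\tilde z_i.$$
Since $2dq\gamma\le1$, the next reading is an integer within 2 of $b+r(\ba)$. By (\ref{near}) it has at most $10N(P_v(W))$ possible values if $\ba$ is not exceptional. Otherwise it has at most $10(2k^3+1)^K=e^{O(\lambda^5)}$ possible values.

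Distinct vectors that are correctly identified have distinct sequences of readings. Therefore
$$\tau_jh-\log2\le O(\Delta)+O(t)+(1+O(\eta))th.$$
Divide by $h$, and use $1/h\le\eta$ and $\tau_k\le\tau_j$.\qed

\section{The upper bound}

Put $m=2L$, $H=L^2$ and $\sigma=q/(8H)$. For real $\alpha$, let $\|\alpha\|$ be its distance to the nearest integer. We first choose the distribution of the entries of the matrix.

\begin{la}\label{entry}
There is a random variable $\xi\in\{0,\dots,q-1\}$ that takes each value with probability at most $1/2$ and satisfies
$$|\mathbb E e^{2\pi i\alpha\xi}|\le\exp\big(-\min\{2H,\sigma^2\|\alpha\|^2\}\big)\quad\mbox{for all }\alpha\in\real.$$
\end{la}
\proof If $q<8H$, take a uniform bit and use $|\cos\pi\alpha|\le e^{-\|\alpha\|^2}$. Otherwise let $b=\lfloor q/(4H)\rfloor\ge\max\{2,\sigma\}$, and add $4H$ independent uniform elements of $\{0,\dots,b-1\}$. For $0<\alpha\le1/2$, each summand contributes the factor $|\sin(\pi b\alpha)/(b\sin\pi\alpha)|$. If $b\alpha\ge1$, this is at most $1/2$. If $b\alpha<1$, the product formula for the sine bounds it by $(1-b^2\alpha^2)/(1-\alpha^2)\le1-\frac34b^2\alpha^2$. In both cases it is at most $\exp(-\frac12\min\{1,b^2\alpha^2\})$.\qed

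From now on $\ba$ has independent entries distributed as $\xi$. The next lemma is an inverse small-ball theorem. It is essential for the leading constant that $h$ has coefficient 1 in (ii).

\begin{la}\label{inverse}
Let $z_1,\dots,z_n\in\real^m$ and $L/2\le h\le H$. Suppose that $\Pr(\|\sum_ia_iz_i\|_\infty\le4)\ge e^{-h}$. Then there is a list $W$ of at most $\lambda^2h$ of the $z_i$ such that
\begin{enumerate}
\item[(i)] $z_i$ is within $\gamma$ of $P_1(W)$ for all but at most $d/L$ indices $i$;
\item[(ii)] $|P_{2mj}(W)|_m\le e^{h+4}$.
\end{enumerate}
\end{la}
\proof Let $\mu$ be the Gaussian probability measure on $\real^m$ with
$$\int e^{2\pi i\langle\theta,g\rangle}d\mu(\theta)=\psi(g):=\exp\big(-\|g\|_2^2/(16m)\big).$$
Let $G=\{\theta:\sigma^2\sum_i\|\langle\theta,z_i\rangle\|^2\le2H\}$. By the hypothesis and Lemma \ref{entry},
$$e^{-h-1}\le\mathbb E\,\psi\Big(\sum_ia_iz_i\Big)\le\mu(G)+e^{-2H}.$$
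So $\mu(G)\ge e^{-h-2}$. Define
$$\nu(g)=\Big(\frac1{\mu(G)}\int_G\|\langle\theta,g\rangle\|^2d\mu(\theta)\Big)^{1/2},\qquad U=\{g\in\real^m:\nu(g)\le1/10\}.$$
The function $\nu$ is even and subadditive, and $\sum_i\nu(z_i)^2\le2H/\sigma^2$.

We claim that $|U|_m\le e^{h+4}$. Let $S\subseteq U$ be a finite set of points pairwise more than $m$ apart. Fix $g\in S$. The points $g'-g$ with $g'\in S$ have distinct nearest points $mc$ in $m\Z^m$, and $\|g'-g\|_2\ge m\|c\|_2/2$. Hence
$$\sum_{g'\in S}\psi(g'-g)\le\Big(\sum_{c\in\Z}e^{-mc^2/64}\Big)^m\le2.$$
Since $\cos2\pi\alpha\ge1-2\pi^2\|\alpha\|^2$, the average of $\cos2\pi\langle\theta,g\rangle$ over $G$ is at least $0.8$ for each $g\in U$. The Cauchy--Schwarz inequality now gives
$$\big(0.8|S|\mu(G)\big)^2\le\mu(G)\int\Big|\sum_{g\in S}e^{2\pi i\langle\theta,g\rangle}\Big|^2d\mu(\theta)\le2|S|\mu(G),$$
which proves the claim.

It follows that $|U|_\gamma\le e^{h+4}(2m/\gamma+1)^m=e^{O(\lambda h)}$. Thus $\log_2|U|_\gamma<\lambda^2h\le\lambda^8$. Let $\beta=1/(20mj\lambda^8)$, and let $B$ consist of 0 and the $z_i$ with $\nu(z_i)\le\beta$. The $\lambda^8$-fold sumset of $B$ lies in $U$. So Lemma \ref{gen}, with $\delta=\gamma$, gives a list $W$ from $B$ of length at most $\lambda^2h$. By subadditivity $P_{2mj}(W)\subseteq U$, which proves (ii). The number of indices with $z_i\notin B$ is at most
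$$\frac{2H}{\sigma^2\beta^2}=O\Big(\frac{\lambda^{40}j^2}{q^2}\Big)=O\Big(\frac d{\lambda^4}\Big)\le\frac dL,$$
which proves (i).\qed

Say that a measurement {\it confuses} a collection of vectors if all their outcomes lie in one closed interval of length 4. For $X=(\x^1,\dots,\x^m)\in\X^m$, let $p(X)$ be the probability that $\ba$ confuses $X$.

\begin{la}\label{count}
There is a number $T=(1+O(\eta))\tau_k+O(\Delta+\lambda^6)$ such that, for every integer $h\ge L/2$, at most $e^{hT}$ tuples $X\in\X^m$ have $p(X)\ge e^{-h}$.
\end{la}
\proof If $h>H$, then $|\X|^m\le e^{2L\Gamma}\le e^{2h\Delta}$. So let $h\le H$. Apply Lemma \ref{inverse} to the points
$$z_i=(x^l_i-x^1_i)_{l=1}^m\in(D-D)^m,$$
and let $I$ be the set of exceptions in (i). Record $\x^1$, $W$, $I$, and the entries of all the $\x^l$ on $I$. The number of records is at most
$$e^\Gamma\,(|D|^{2m}+1)^{\lambda^2h}\,(en/d)^d\,|D|^{2d}\le\exp\big(O(\Delta+\lambda^6)h\big),$$
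where we used $\Gamma=L\Delta\le2h\Delta$. It remains to count the tuples with a given record.

For $1\le l\le m$, let $B_l$ be the set of $g\in D-D$ for which some point of $P_2(W)$ has its first $l$ coordinates within $2\gamma$ of $(0,\dots,0,g)$. Then $0\in B_l$. Suppose that two tuples with this record have the same first $l-1$ members. Their $l$th members agree on $I$. At an index $i\notin I$ they differ by an element of $B_l$, as we see by subtracting the two points of $P_1(W)$ given by (i). So all choices of $\x^l$ lie in $\X\cap(\y+B_l^n)$, where $\y$ is any one choice. By the definition of $\tau_j$, there are at most $N(jB_l)^{\tau_j}$ of them. This also holds when $B_l=\{0\}$. The number of tuples with the given record is therefore at most
\begin{equation}\label{prod}
\Big(\prod_{l=1}^mN(jB_l)\Big)^{\tau_j}.
\end{equation}

Choose $S_l\subseteq jB_l$ with points pairwise more than $2m$ apart and $|S_l|\ge N(jB_l)/(2m)$. Lift each $g\in S_l$ to a point of $P_{2j}(W)$ whose first $l$ coordinates are within $2j\gamma$ of $(0,\dots,0,g)$. Adding one lift for each $l$ maps $S_1\times\dots\times S_m$ into $P_{2mj}(W)$. If two elements of this product first differ in position $l$, then the $l$th coordinates of their images differ by more than $2m-4mj\gamma\ge m$. By (ii), $\prod_l|S_l|\le e^{h+4}$.

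For each $l$, either $N(jB_l)=|S_l|=1$ or $N(jB_l)\ge j$. In both cases $\log N(jB_l)\le(1+O(\eta))\log|S_l|$. Hence (\ref{prod}) is at most $\exp((1+O(\eta))\tau_jh)$. Corollary \ref{cont} completes the proof.\qed

\begin{thm}\label{upper}
Assume $k\ge\lambda^C$. Each of the following can be achieved with at most $(1+O(\eta))\tau_k+O(\Delta+\lambda^6)$ measurements, whatever the reading errors.
\begin{enumerate}
\item[(a)] A deterministic two-stage strategy identifies every $\x\in\X$. Its second stage tests fewer than $\lambda^3$ single items.
\item[(b)] A randomized nonadaptive strategy identifies each $\x\in\X$ with probability at least $1-1/k$.
\end{enumerate}
\end{thm}
\proof Call $X\in\X^m$ a {\it chain} if there are indices $i_1,\dots,i_L$ such that, for each $l\le L$, the vector $\x^{2l}-\x^{2l-1}$ vanishes at $i_1,\dots,i_{l-1}$ but not at $i_l$.

Every chain has $p(X)\le2^{-L}$. To see this, reveal the other entries of $\ba$ first, and then $a_{i_L},\dots,a_{i_1}$ in this order. Distinct statuses differ by more than 8. So when $a_{i_l}$ is revealed, at most one of its values gives $|\langle\ba,\x^{2l}-\x^{2l-1}\rangle|\le4$.

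Let $A$ have $t=\lceil(1+4/L)(T+1)\rceil$ independent rows distributed as $\ba$. Group the chains by $h=\lceil-\log p(X)\rceil$. By Lemma \ref{count}, the probability that some chain is confused by every row is at most
$$\sum_{h\ge L/2}e^{hT-t(h-1)}\le\sum_{h\ge L/2}e^{-h}\le\frac1{2k}.$$

Suppose that this does not happen, and let $Y\subseteq\X$ be confused by every row. Choose indices greedily: as long as two distinct members of $Y$ agree on all chosen indices, add an index where they differ. After $L$ steps we would have a chain inside $Y$. So the members of $Y$ are distinguished by fewer than $L$ indices.

For (a), apply this to the set of vectors consistent with the readings of $A$. Then test the chosen items one by one, which reveals their statuses.

For (b), fix $\x$ and apply it to $Y=\{\y\in\X:\|A(\y-\x)\|_\infty\le2\}$. This set contains every vector consistent with the readings, and $|Y|\le|D|^L$. Append $\lambda^5$ further independent rows. For $\y\ne\x$, each new row has $|\langle\ba,\y-\x\rangle|\le2$ with probability at most $1/2$. So some $\y\in Y\setminus\{\x\}$ survives with probability at most $|D|^L2^{-\lambda^5}\le1/(2k)$.\qed

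\section{The sumset formula}

We return to general $\varepsilon$ and take $\X=\Sp$.

\begin{la}\label{eval}
$|\tau_k(\Sp)-F|\le d/\log k$. If $d=n$, then $\tau_k(\Sp)=F$.
\end{la}
\proof Let $E$ attain the maximum in (\ref{F}). If $0\notin E$, choose $c\in E$, put $B=E-c$, and let $\x$ have $d$ entries equal to $c$ and the rest zero. Then $|\Sp\cap(\x+B^n)|\ge|E|^d$. If $0\in E$, take $\x=\mathbf 0$ and $B=E$. The count is then at least $\binom nd(|E|-1)^d\ge(n|E|/(2d))^d$, and it equals $|E|^n$ when $d=n$. This gives the lower bounds.

Conversely, fix $\x$ and $B$. Put $E_i=D\cap(x_i+B)$ and $M=|kB|_\varepsilon^{F/d}$. Since $|kE_i|_\varepsilon\le|kB|_\varepsilon$, the definition of $F$ gives $|E_i|\le M$ for every $i$, and $|E_i|-1\le Md/n$ if $0\in E_i$. The first inequality settles the case $d=n$. In general, let $d_1\le d$ be the number of indices with $0\notin E_i$. Then
$$|\Sp\cap(\x+B^n)|\le M^{d_1}\sum_{s\le d-d_1}\binom ns\Big(\frac{Md}n\Big)^s\le M^de^d.$$
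Take logarithms and divide by $\log|kB|_\varepsilon\ge\log k$.\qed

\begin{thm}\label{main}
Let $n,d,q,D,\varepsilon$ vary so that $d\to\infty$ and $\log\log(q|D|)=o(\log d)$. Then the least number of measurements needed to identify a $d$-sparse vector of $D^n$ is $(1+o(1))\tau_k(\Sp)$ for each of the following classes:
\begin{enumerate}
\item[(a)] deterministic two-stage strategies, where $d^{o(1)}$ tests of single items suffice for the second stage;
\item[(b)] randomized nonadaptive strategies that succeed on each vector with probability at least $1-1/k$;
\item[(c)] randomized adaptive strategies that succeed on each vector with probability at least $1/2$.
\end{enumerate}
If $d=n$ or $d=o(n)$, this number is $(1+o(1))F$.
\end{thm}
\proof Here $\lambda\to\infty$ and $\lambda=d^{o(1)}$. So $k\ge\lambda^C$ eventually, and $\eta\to0$. Taking $\x=\mathbf0$ and a two-element set $B\subseteq D$ gives
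$$\tau_k(\Sp)\ge\frac{d\max\{\log2,\log(n/d)\}}{\log(k+1)}.$$
Hence $\Gamma=O(\lambda^2\tau_k)$ and $\Delta+\lambda^6=o(\tau_k)$. If $d=o(n)$, then also $d/\log k=o(\tau_k)$. Apply Theorems \ref{lower} and \ref{upper} and Lemma \ref{eval}.\qed

Theorems \ref{lower} and \ref{upper} also apply to constant $d$, the case emphasized in \cite{CCGH}. If $d$, $q$, $D$ and $\varepsilon$ are fixed with $k\ge\lambda^C$, they give $(1+O(\eta))d\log n/\log k$ measurements for large $n$.

In the examples below $d=n\to\infty$, the hypothesis of Theorem \ref{main} is assumed, and $\varepsilon=0$ unless stated otherwise. Let $\dim E$ be the dimension of the $\Q$-span of $E-E$.

\begin{example}\rm
Let $D$ be fixed. Then $|kE|=\Theta(k^{\dim E})$ for $E\subseteq D$. So
$$F\sim\frac{\rho(D)\,n}{\log k},\qquad\mbox{where}\quad\rho(D)=\max_{E\subseteq D,\ |E|\ge2}\frac{\log|E|}{\dim E}.$$
Suppose instead that the frequencies of the statuses are known, and converge to the law of a nonconstant random variable $Z$. Let $\X$ be the family of vectors with these frequencies. For a $\Q$-subspace $V$ of $\real$, the number $|\X\cap(\x+V^n)|$ is a product of multinomial coefficients. Theorems \ref{lower} and \ref{upper} therefore give the threshold
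$$\frac n{\log k}\max_V\frac{\mathrm H(Z\mid Z\bmod V)}{\dim_\Q V},$$
where $\mathrm H$ is entropy and $V\ne0$ is spanned by elements of $D-D$. For $q=2$ and linearly independent nonzero statuses, this is the threshold of \cite{ARKZJ,SC}.\qed
\end{example}

\begin{example}\rm
Let $q=2$. For $D=\{0,1,\dots,\lfloor n^\alpha\rfloor\}$ with fixed $\alpha>0$, we have $|kE|\ge k(|E|-1)+1$, with equality for $E=D$. So $F\sim2\alpha n/(1+2\alpha)$.

For $D=\{0\}\cup\{2^i:0\le i<M\}$ with $M\ge\log n$, we have $F\sim2n\log\log n/\log n$. For the lower bound, let $E$ consist of the first $s=\lfloor\log k/\log\log k\rfloor$ powers, so that $|kE|\le k2^s$. For the upper bound, use $|kE|\ge k$ when $|E|\le\log k\log\log k$. For larger $E$, use $|kE|\ge\binom s{\lfloor s/2\rfloor}$ with $s=\min\{|E|-1,k\}$, which makes the ratio in (\ref{F}) at most $O(1/\log k)$.\qed
\end{example}

\begin{example}\rm
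Let $D$ be a fixed set of real algebraic numbers, and let $\varepsilon=k^{-\alpha}$ with fixed $\alpha>0$. Then
$$F\sim\frac n{\log k}\max\Big\{\rho(D),\frac{\log|D|}{1+\alpha}\Big\}.$$
So, to first order, further precision stops helping once $\alpha\ge\log|D|/\rho(D)-1$.

It suffices to show that $|kE|_\varepsilon=k^{\min\{r,1+\alpha\}+o(1)}$, where $r=\dim E$. The upper bound and the case $r=1$ are clear. For $r\ge2$, translate $E$ so that it contains 0 and numbers $w_1,\dots,w_r$ that are linearly independent over $\Q$. Schmidt's theorem \cite{S} states that for such real algebraic numbers and any $\delta>0$ there is $c_0>0$ with $|\sum c_iw_i|\ge c_0\|c\|_\infty^{1-r-\delta}$ for all nonzero $c\in\Z^r$. Fix $0<\beta<\min\{1,\alpha/(r-1)\}$. Consider the sums $\sum c_iw_i\in kE$ with $0\le c_1\le k/r$ and $0\le c_2,\dots,c_r\le k^\beta$. If two of them were within $\varepsilon$, their coefficient vectors would differ by $O(k^\beta)$, contradicting Schmidt's theorem for large $k$. Thus $|kE|_\varepsilon\ge k^{1+\beta(r-1)}/r$.\qed
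\end{example}

The hypothesis of Theorem \ref{main} cannot be relaxed to $\log\log(q|D|)=O(\log d)$.

\begin{pro}\label{size}
Let $q=2$, $d=n$ and $\varepsilon=0$. There is a set $D$ with $\log|D|=O(n^2)$ and $F=O(n/\log n)$ for which every deterministic adaptive strategy needs more than $n/2$ measurements.
\end{pro}
\proof For each binary $\lfloor n/2\rfloor\times n$ matrix $A$, choose a minimal nonempty set $J$ of columns with $\operatorname{rank}A_J\le|J|/2$. Let $\z^A$ be a real combination of a rational basis of $\ker A_J$, extended by zeros. Choose all the coefficients, over all $A$, linearly independent over $\Q$. For $I\subseteq J$, the entries of $\z^A$ on $I$ span a $\Q$-space of dimension
$$|I|-\operatorname{rank}A_J+\operatorname{rank}A_{J\setminus I}\ge|I|/2,$$
by minimality.

Let $D$ consist of 0 and all entries of all the $\z^A$. If $E\subseteq D$ and $r=\dim E\ge1$, then $|E|\le2r+3$. Also $|kE|\ge\binom{k+r}r\ge(k+r)^{s/2}$, where $s=\min\{r,\lfloor\sqrt k\rfloor\}$. Hence $F=O(n/\log k)$. Finally, if a strategy makes at most $n/2$ measurements on $\mathbf0$, then these are rows of some $A$, and it cannot distinguish $\mathbf0$ from $\z^A$.\qed

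\section{Constructions for a fixed status set}

In this section $D$ is fixed, $d=n\to\infty$, $q=n^{O(1)}$ and $\varepsilon=0$. We identify the additive group generated by $D$ with $\Z^r$, and outcomes are given to the decoder in these coordinates. The first lemma is a form of Lindstr\"om's construction \cite{L65,L71}.

\begin{la}\label{blocks}
There is an integer $Q=k^{1-o(1)}$ with the following property. Split the items into $\lceil n/b\rceil$ blocks of size at most $b=O(\log n)$, and give each item a weight in $\{0,\dots,Q\}$. Then one can construct a $q$-ary matrix with $(1+o(1))n/b$ rows, and divide the blocks into $O(\log n)$ ordered levels, so that the weighted sum of the statuses of each block is computable from the outcomes and the statuses on earlier levels. Both the construction and the computation take polynomial time.
\end{la}
\proof Let $s=\lfloor\log_2(n/\log^2n)\rfloor$, $s_0=\lceil s/2-s^{2/3}\rceil$ and $Q=(q-1)2^{s_0-1}$. Index rows by the subsets $T$ of $\{1,\dots,s\}$. Assign one block to each subset $S$ with $|S|\ge s_0$; there are $(1-o(1))2^s$ such subsets. For an item of weight $w$ in block $S$, choose $f:2^S\to\{0,\dots,q-1\}$ with total $w$, supported on the sets whose complement in $S$ has even size. Its entry in row $T$ is $f(T\cap S)$.

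Add the rows $T\subseteq S$ with signs $(-1)^{|S\setminus T|}$. The items of block $S$ receive their weights, and the items of every block $S'\not\supseteq S$ cancel. So we may order the levels by decreasing $|S|$. Since $2^s=o(n/b)$, disjoint copies of this array hold all blocks in $(1+o(1))n/b$ rows.\qed

\begin{thm}\label{fast}
Let $D$ be fixed, $q=n^{O(1)}$ and $\varepsilon=0$. For each fixed $0<\delta<1$ there is a randomized nonadaptive strategy with
$$\frac{1+o(1)}{1-\delta}\cdot\frac{\rho(D)\,n}{\log k}$$
measurements that identifies each $\x\in D^n$ with probability $1-o(1)$. It is constructed and decoded in polynomial time.
\end{thm}
\proof Use Lemma \ref{blocks} with $b=\lfloor(1-\delta)\log Q/\rho(D)\rfloor$ and independent uniform weights. Call a block ambiguous if some wrong status vector $\y$ on it has the same weighted sum as $\x$. Let $V$ be the $\Q$-span of the differences $y_i-x_i$. There are $O(1)$ possible spaces $V$. Each arises from at most
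$$\prod_i|D\cap(x_i+V)|\le e^{\rho(D)b\dim V}\le Q^{(1-\delta)\dim V}$$
vectors $\y$. Fixing all weights except those at a basis of $V$ shows that each such $\y$ has the same weighted sum with probability at most $Q^{-\dim V}$. So a block is ambiguous with probability $O(Q^{-\delta})=O(n^{-\delta/3})$. With probability $1-o(1)$, at most $M=\lceil n^{1-\delta/4}\rceil$ items lie in ambiguous blocks.

For each level, add $2M$ uniformly random binary measurements supported on that level. This adds $o(n/\log k)$ rows in total. With probability at least $1-2^{-M}$, the columns of the ambiguous items of a level are independent modulo 2, and hence over $\Q$. Decode the levels in order. In each block, try all of the at most $|D|^b=n^{O(1)}$ status vectors. This determines the block or shows that it is ambiguous. Then recover the ambiguous blocks of the level by solving a linear system.\qed

Finally we consider separable matrices. Let $N_b$ be the least $N$ such that $\x\mapsto\langle\ba,\x\rangle$ is injective on $D^b$ for some $\ba\in\{0,\dots,N\}^b$. For $D=\{0,1\}$, finding $N_b$ is Erd\H{o}s's problem on distinct subset sums.

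\begin{thm}\label{sep}
Let $D$ be fixed. The limit $\kappa(D)=\lim_{b\to\infty}b^{-1}\log N_b$ exists, and $\kappa(D)\ge\rho(D)$. For $q=n^{O(1)}$, the least number of rows of a $q$-ary additive $(D,n)$-separable matrix with $n$ columns is $(1+o(1))\kappa(D)\,n/\log k$.
\end{thm}
\proof Let $c$ be an integer with $D-D\subseteq[-c,c]^r$. If $\ba$ attains $N_b$ and $M=cbN_b+1$, then every concatenation $(\ba,M\ba,M^2\ba,\dots)$ is again injective, by successive reduction modulo $M$. So $\limsup_s s^{-1}\log N_s\le b^{-1}\log(cbN_b+1)$ for every $b$, and the limit exists. Counting outcomes gives $|E|^b\le O(bN_b)^{\dim E}$ for $E\subseteq D$, whence $\kappa(D)\ge\rho(D)$.

For the upper bound, take $b=\lfloor(1-\delta)\log Q/\kappa(D)\rfloor$ with arbitrary fixed $0<\delta<1$. Then $N_b\le Q$ for large $n$, so we can use injective weights in every block of Lemma \ref{blocks}.

For the lower bound, let $A$ be separable with $t\le n$ rows. The set
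$$Y=\{A\z:\mathbf0\ne\z\in(D-D)^n\}\subset(\Z^r)^t$$
does not contain zero. Given $\z$, keep each entry independently with probability $1/R$, where $R=\lceil\log n\rceil$, and call the result $\z'$. By Hoeffding's inequality, some choice keeps at most $2n/R$ entries and has $\|A(\z-R\z')\|_\infty\le k\log^2n$. Hence $Y$ is covered by $e^{o(n)}$ cubes of side $2k\log^2n$.

Classify the elements of $Y$ by the subspace $V\subseteq\Q^r$ that their $t$ entries span. The entries have size $O(qn)$, so only $n^{O(1)}$ subspaces occur. A cube of side $\ell$ in $\real^r$ contains at most $(\ell+1)^{\dim V}$ integer points of $V$. So the class of $V$ has at most $e^{o(n)}(3k\log^2n)^{t\dim V}$ elements.

A uniform $g\in\{1,\dots,M'\}^t$ annihilates a given element of this class with probability at most $(M')^{-\dim V}$. For a suitable $M'=e^{o(n)}(3k\log^2n)^t$, some $g$ therefore annihilates no element of $Y$. Then $g^TA$ is injective on $D^n$, and $N_n\le tqM'$. Taking logarithms gives $\kappa(D)n\le(1+o(1))t\log k+o(n)$.\qed

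\begin{example}\rm
The constant $\kappa(D)$ depends only on $D-D$ and is monotone in this set. The sets $\{0,1,3\}$ and $\{0,1,2,3\}$ have the same differences. So $\kappa(\{0,1,3\})=\log4$, whereas $\rho(\{0,1,3\})=\log3$.

The ratio is unbounded. Let $1,\alpha_1,\dots,\alpha_M$ be linearly independent over $\Q$, and let $D=\{0\}\cup\{\alpha_i,\alpha_i+i:1\le i\le M\}$. Then $D-D$ contains $\{-M,\dots,M\}$, so $\kappa(D)\ge\log(M+1)$. Reduction modulo $\Q$ shows that a subset of dimension $s\ge1$ has at most $\max\{s+1,2s\}\le2^s$ elements. Hence $\rho(D)=\log2$. In particular, the second stage in Theorem \ref{main}(a) cannot be omitted.\qed
\end{example}

\subsection*{Concluding remarks}

Table 1 collects the leading terms for binary measurements and $d=n$. Its first four lines refer to the strategies of Theorem \ref{main}.

\begin{center}
{\footnotesize Table 1: Optimal numbers of measurements for $q=2$ and $d=n$\\[4pt]
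\begin{tabular}{ll}
\hline
fixed $D$ & $2\rho(D)\,n/\log n$\\
$D=\{0,1,\dots,\lfloor n^\alpha\rfloor\}$ & $2\alpha n/(1+2\alpha)$\\
$D=\{0,1,2,4,\dots,2^{n-1}\}$ & $2n\log\log n/\log n$\\
fixed algebraic $D$, $\varepsilon=k^{-\alpha}$ & $2\max\{\rho(D),\log|D|/(1+\alpha)\}\,n/\log n$\\
fixed $D$, separable matrices & $2\kappa(D)\,n/\log n$\\
\hline
\end{tabular}}
\end{center}

We have not determined the leading constant for separable matrices when $d<n$, and we have no efficient decoder for growing $D$. We also do not know whether the formula holds for all $D$ with $\log|D|\le d^{1-\delta}$, where $\delta>0$ is fixed.

\begin{thebibliography}{99}

\bibitem{ADP} K.~Alishahi, S.~Dashmiz, P.~Pad, F.~Marvasti, M.~H. Shafinia, and M.~Mansouri. The enigma of CDMA revisited. arXiv:1005.0677, 2010.

\bibitem{BM} N.~H. Bshouty and H.~Mazzawi. On parity check $(0,1)$-matrix over $\Z_p$. {\em SIAM J. Discrete Math.}, 29, 2015. Also ECCC TR09-067.

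\bibitem{CM} D.~G. Cantor and W.~H. Mills. Determination of a subset from certain combinatorial properties. {\em Canad. J. Math.}, 18:42--48, 1966.

\bibitem{CCGH} F.-H. Chang, H.-B. Chen, J.-Y. Guo, and Y.-P. Huang. Multi-group testing for items with real-valued status under standard arithmetic. arXiv:1303.6020, 2013.

\bibitem{DGV} A.~De Bonis, L.~Gasieniec, and U.~Vaccaro. Optimal two-stage algorithms for group testing problems. {\em SIAM J. Comput.}, 34:1253--1270, 2005.

\bibitem{ARKZJ} A.~El Alaoui, A.~Ramdas, F.~Krzakala, L.~Zdeborov\'a, and M.~I. Jordan. Decoding from pooled data: Sharp information-theoretic bounds. {\em SIAM J. Math. Data Sci.}, 1:161--188, 2019.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On two problems of information theory. {\em Publ. Math. Inst. Hungar. Acad. Sci.}, 8:229--243, 1963.

\bibitem{FJLS} A.~Ferber, V.~Jain, K.~Luh, and W.~Samotij. On the counting problem in inverse Littlewood--Offord theory. {\em J. London Math. Soc.}, 103:1333--1362, 2021.

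\bibitem{H} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. {\em Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem{LW} Y.-H. Li and I-H. Wang. Non-adaptive combinatorial quantitative group testing with adversarially perturbed measurements. arXiv:2101.12653, 2021.

\bibitem{L65} B.~Lindstr\"om. On a combinatorial problem in number theory. {\em Canad. Math. Bull.}, 8:477--490, 1965.

\bibitem{L71} B.~Lindstr\"om. On M\"obius functions and a problem in combinatorial number theory. {\em Canad. Math. Bull.}, 14:513--516, 1971.

\bibitem{NV} H.~Nguyen and V.~Vu. Optimal inverse Littlewood--Offord theorems. {\em Adv. Math.}, 226:5298--5319, 2011.

\bibitem{P} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~5, \'Ecole Polytechnique, 1981.

\bibitem{SC} J.~Scarlett and V.~Cevher. Phase transitions in the pooled data problem. In {\em Advances in Neural Information Processing Systems 30}, 2017. arXiv:1710.06766.

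\bibitem{S} W.~M. Schmidt. Simultaneous approximation to algebraic numbers by rationals. {\em Acta Math.}, 125:189--201, 1970.

\bibitem{TV} T.~Tao and V.~Vu. Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. {\em Ann. of Math.}, 169:595--632, 2009.

\end{thebibliography}
\end{document}
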